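# Exact Bounds on the Expressivity of Transformer Encoders with Standard Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Logical descriptions of softmax transformers usually alter the model by rounding its arithmetic or making its positional encodings periodic. We study encoders with exact arithmetic and the aperiodic sinusoidal or rotary encodings used in practice. For analytic activation functions, such as GELU and SwiGLU, we prove a normal form and derive two exact characterizations, with no restriction on depth, width, weights or margin. The regular languages recognized with global and sliding-window attention are exactly those definable in first-order logic with successor. The recognized languages with a neutral letter are exactly those definable in a counting logic that cannot refer to order. In particular, no such encoder recognizes PARITY or a Dyck language, or even decides which of two marked symbols comes first. Analyticity is essential: with ReLU activations, the original sinusoids suffice to recognize PARITY.

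## 1 Introduction

An upper bound on the expressivity of a neural network is most informative when it applies to the network as designed. Chiang, Cholak and Pillay (2023) placed a counting logic, $\mathsf{FOC}[+;\mathsf{MOD}]$, between fixed-precision and unrestricted transformer encoders. They observed that all the upper bounds they surveyed, including their own, modified the transformer. They asked for an exact characterization of unrestricted encoders and suggested that it would come from a normal form.

Their upper bound makes two modifications. It limits precision, and it replaces the frequencies of the positional encoding by rational multiples of $2\pi$. The second is less harmless than it looks. With the standard frequencies, one exact average determines the entire input string, and an encoder can recognize palindromes (Proposition 13). An upper bound for this model cannot rest on the network losing information.

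Here we remove both modifications for *smooth* encoders, whose position-wise functions are real-analytic. These include the architectures of RoFormer (Su et al., 2024) and ModernBERT (Warner et al., 2024). We show that on strings made of a fixed number of periodic blocks, the output is exactly an analytic function of finitely many variables (§5). These variables do not record the order of the blocks. The proof solves a small-divisor equation, which is possible because $\pi$ is not too well approximated by algebraic numbers. We deduce upper bounds (§6) and prove matching lower bounds (§7).

| Encoder | Regular languages | Languages with a neutral letter |
|---|---|---|
| smooth, global and window attention | exactly $\mathsf{FO}[+1]$ | exactly those in $\mathsf{FOC}[+,\times]$ |
| smooth, global attention | strictly inside $\mathsf{FO}[+1]$ | exactly those in $\mathsf{FOC}[+,\times]$ |
| ReLU, global attention | include PARITY and ORDER | include PARITY and ORDER |

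*Table 1: Our results. PARITY and ORDER are definable in neither logic.*

We then show that ReLU encoders escape both upper bounds (§8). Earlier softmax constructions for PARITY use positional encodings designed for the purpose, whereas ours uses only those of Vaswani et al. (2017). So whether an encoder with the original sinusoids can recognize PARITY depends on its activation function: it can with ReLU, and it cannot with GELU.

## 2 Preliminaries

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. *Analytic* means real-analytic, $|\cdot|$ on vectors is the maximum norm, and $\mathbb I[\cdot]$ is the Iverson bracket. For a string over a finite alphabet $\Sigma$, we write $k_a$ for the number of occurrences of the letter $a$.

A letter $\mathtt c$ is *neutral* for a language if inserting or deleting it never changes membership. PARITY consists of the binary strings with $k_{\mathtt 1}$ odd, and ORDER is $\mathtt c^*\mathtt a\mathtt c^*\mathtt b\mathtt c^*$. Both are regular and have a neutral letter.

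We use the transcendence of $\pi$ and of $e^{\mathrm i}$, and the following quantitative statement.

**Theorem 1** (Baker, 1975, Theorem 3.1). *Let $\beta\in\mathbb R^r$ have algebraic entries that are linearly independent over $\mathbb Q$. There are $c,\tau>0$ such that $|\kappa\cdot\beta-2\pi l|\ge c|\kappa|^{-\tau}$ for all nonzero $\kappa\in\mathbb Z^r$ and all $l\in\mathbb Z$.*

This is Baker's bound applied to the nonzero linear form $\mathrm i\,\kappa\cdot\beta-2l\log(-1)$. By Weyl's criterion, the multiples of $\ell\beta$ are equidistributed in $\mathbb T^r$ for every integer $\ell\ge1$.

## 3 Transformers

The input $w_1\cdots w_n$ is preceded by CLS at position 0 and may be followed by SEP. Our upper bounds hold with or without SEP. We write $N$ for the total number of positions and $\varepsilon=1/N$. One set of real weights serves all lengths, and arithmetic is exact.

### 3.1 Input layer

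Sinusoidal and rotary encodings are built from $\sin\omega_ip$ and $\cos\omega_ip$, where $p$ is the position. The *standard frequencies* at width $d$ are
$$\omega_i=10000^{-2(i-1)/d},\qquad 1\le i\le d/2 .$$
We allow any finite list of real algebraic frequencies. This covers other rational bases, as well as frequencies stored as floating-point numbers.

Let $\beta=(\beta_1,\dots,\beta_r)$ be a basis of the additive group generated by $1$ and the $\omega_i$. It satisfies the hypothesis of Theorem 1. The *phase* of position $p$ is $\theta_p=p\beta\in\mathbb T^r$, and every sinusoid above is an analytic function of $\theta_p$.

**Definition 1.** A *smooth input layer* assigns to position $p$ the vector $h_p=E(w_p,\theta_p)$, where $E(a,\cdot)$ is analytic on $\mathbb T^r$ for each symbol $a$.

### 3.2 Hidden layers

**Definition 2.** A *smooth sublayer* is one of the following, where $f,s,v$ are analytic on their whole Euclidean domains.

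1. A *position-wise map* replaces each $h_q$ by $f(h_q)$.
2. A *global attention* appends to each $h_q$ the vector
$$\frac{\sum_p e^{s(h_q,h_p)}\,v(h_p)}{\sum_p e^{s(h_q,h_p)}}. \tag{1}$$
3. A *window attention* of radius $b$ does the same, with both sums restricted to $|p-q|\le b$. Its score $s$ may also depend on $p-q$.

Compositions of these sublayers express multiple heads, residual connections, and feed-forward networks (FFNs) with GELU, SiLU or tanh, gated or not. They express layer and RMS normalization with the usual positive stabilizing constant. They also express rotary encodings, because the sinusoids can be carried in extra coordinates.

### 3.3 Encoders and classifiers

**Definition 3.** A *smooth encoder* is a smooth input layer followed by finitely many smooth sublayers. Its *output* is the final vector at CLS. A *smooth classifier* accepts or rejects according to the signs, in $\{-,0,+\}$, of the coordinates of the output.

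Thresholding a sigmoid is a special case, and so is choosing the highest-scoring of several classes. The latter is in fact fully general. Give each set of output coordinates and negated output coordinates a class, score it by its sum, and break ties toward smaller sets. The winning class then lists the signs.

## 4 Two First-Order Logics

### 4.1 Examples

The sentence $\exists p.\exists q.\,(q=p+1\wedge Q_{\mathtt 1}(p)\wedge Q_{\mathtt 1}(q))$ of $\mathsf{FO}[+1]$ says that $\mathtt{11}$ occurs. The sentence
$$\exists x.\exists y.\,\bigl(\exists^{=x}p.\,Q_{\mathtt a}(p)\wedge\exists^{=y}p.\,Q_{\mathtt b}(p)\wedge y<x\cdot x\bigr)$$
of $\mathsf{FOC}[+,\times]$ says that $k_{\mathtt b}<k_{\mathtt a}^2$.

### 4.2 Definitions

Both logics have position variables ranging over $1,\dots,n$, atoms $Q_a(p)$ meaning $w_p=a$, and Boolean connectives.

- $\mathsf{FO}[+1]$ adds the atoms $p=q$ and $q=p+1$, and quantifiers over positions.
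- $\mathsf{FOC}[+,\times]$ instead adds real-valued count variables, quantifiers over them, and comparisons of real polynomials in them. It also has counting quantifiers $\exists^{=x}p.\,\phi$, meaning that exactly $x$ positions satisfy $\phi$.

The second is the logic of Chiang et al. (2023), taken over the reals, with multiplication added and modular predicates removed.

### 4.3 Normal forms

**Theorem 2** (Thomas, 1982; Thérien and Weiss, 1985; Beauquier and Pin, 1991). *For a regular language $L$, the following are equivalent.*

*(a) $L$ is definable in $\mathsf{FO}[+1]$.*

*(b) For some $\ell,t\ge1$, membership depends only on the prefix and suffix of length $\ell-1$ and on the number of occurrences, capped at $t$, of each substring of length $\ell$.*

*(c) The syntactic semigroup of $L$ is aperiodic and satisfies $es_1fs_2es_3f=es_3fs_2es_1f$ for all elements $s_1,s_2,s_3$ and all idempotents $e,f$.*

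**Proposition 3.** *A language is definable in $\mathsf{FOC}[+,\times]$ iff membership is determined by the signs of finitely many real polynomials in the counts $k_a$.*

*Proof.* Such conditions are clearly definable. Conversely, a position variable matters only through its letter. Translate formulas inductively, given a letter for each free position variable. An atom $Q_a(p)$ becomes a truth value. If $\phi_a$ translates $\phi$ when $p$ has letter $a$, then $\exists^{=x}p.\,\phi$ becomes
$$\bigvee_{S\subseteq\Sigma}\Bigl(x=\sum_{a\in S}k_a\ \wedge\bigwedge_{a\in S}\phi_a\wedge\bigwedge_{a\notin S}\neg\phi_a\Bigr).$$
A sentence thus becomes a formula over the ordered real field in the variables $k_a$. Apply quantifier elimination (Tarski, 1951). ∎

## 5 A Normal Form for Smooth Encoders

**Definition 4.** A *template* is an expression
$$u_0\,v_1^{n_1}\,u_1\cdots v_m^{n_m}\,u_m\qquad(m\ge1)$$
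with fixed strings $u_i$ and fixed nonempty strings $v_i$, called *periods*. We include CLS in $u_0$ and SEP in $u_m$. A choice of exponents gives an *instance*.

The *junctions* are the triples $J_i=(v_i,u_i,v_{i+1})$ for $0\le i\le m$, where $v_0=v_{m+1}=\square$ is a blank. Two templates are *similar* if they have the same multiset of junctions.

Let $U=\sum_i|u_i|$. The *parameter* of an instance is $z=(\varepsilon,y,\varphi)$, defined as follows. For each distinct period $v$,
$$y_v=\frac1{N-U}\sum_{i:\,v_i=v}n_i|v| .$$
The vector $\varphi=(\varphi_1,\dots,\varphi_m)$ lists the phases at which $u_1,\dots,u_m$ begin, and we put $\varphi_0=0$. The vector $y$ lies in a probability simplex $\Delta$, with affine hull $Y$ and relative interior $\Delta^\circ$.

**Theorem 4.** *Fix a template and a smooth encoder whose window radii sum to $R$. There is an analytic map $\Phi$, defined on a neighborhood of*
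$$K=\{0\}\times\Delta\times\mathbb T^{rm}\quad\text{in}\quad\mathbb R\times Y\times\mathbb T^{rm},$$
*such that the output equals $\Phi(z)$ on every sufficiently long instance with all $n_i\ge2R$. Similar templates have the same $\Phi$, after the variables $\varphi_i$ are matched according to their junctions.*

The formula has no error term. This matters because a classifier may base its decision on an arbitrarily small number.

### 5.1 Summing over a block

We begin with the classical solution of the cohomological equation of a rotation (Arnold, 1961), in a version with parameters.

**Lemma 5.** *Let $f(x,\theta)$ be analytic on $X\times\mathbb T^r$, where $X$ is an analytic manifold, and let $\ell\ge1$ be an integer. The mean $\bar f(x)$ of $f$ over $\theta$ is analytic, and there is an analytic $g$ with*
$$f(x,\theta)=\bar f(x)+g(x,\theta+\ell\beta)-g(x,\theta).$$
*The maps $f\mapsto\bar f$ and $f\mapsto g$ are linear, act separately for each $x$, and commute with differentiation in $x$.*

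*Proof.* Let $f_\kappa(x)$ be the Fourier coefficients of $f$, so that $\bar f=f_0$. Put
$$g(x,\theta)=\sum_{\kappa\ne0}\frac{f_\kappa(x)\,e^{\mathrm i\kappa\cdot\theta}}{e^{\mathrm i\ell\kappa\cdot\beta}-1}.$$
Fix $x_0$. By compactness of the torus, $f$ extends to a bounded holomorphic function for $x$ in a complex ball around $x_0$ and $|\operatorname{Im}\theta|<3\rho$, for some $\rho>0$. Shifting contours gives $|f_\kappa(x)|\le Ce^{-2\rho\|\kappa\|_1}$ on that ball.

By Theorem 1, the reciprocals of the denominators grow at most polynomially in $\kappa$. The series therefore converges uniformly for $|\operatorname{Im}\theta|<\rho$. Its sum is holomorphic, is real at real points, and may be differentiated termwise. The identity follows by comparing Fourier coefficients. ∎

### 5.2 Summing over a string

The *type* $\gamma_p$ of position $p$ is the sequence of symbols at offsets $-R,\dots,R$, with $\square$ outside the input.

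**Lemma 6.** *There are linear operators $A_v$ and $B_J$, depending only on $R$, $\beta$ and their subscripts, with the following property. If $f(\gamma,\theta)$ is analytic in $\theta$, then on every instance with all $n_i\ge2R$ and $N>U$,*
$$\frac1N\sum_pf(\gamma_p,\theta_p)=\Lambda_zf:=(1-\varepsilon U)\sum_vy_vA_vf+\varepsilon\sum_{i=0}^m(B_{J_i}f)(\varphi_i). \tag{2}$$
*Each $A_v$ is integration against a probability measure. The operators preserve joint analyticity in any additional variables and commute with differentiation in those variables.*

*Proof.* For a period $v$ of length $\ell$, let $\gamma^v_0,\dots,\gamma^v_{\ell-1}$ be the types within one copy of $v$ in the two-sided infinite repetition of $v$. Put
$$F_v(\theta)=\sum_{j<\ell}f(\gamma_j^v,\theta+j\beta),\qquad A_vf=\bar F_v/\ell .$$
Let $g_v$ be the function that Lemma 5 gives for $F_v$ and step $\ell$.

Suppose the $i$th block has period $v$, and set aside its first and last $R$ copies of $v$. The sum of $f$ over the remaining copies telescopes to
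$$(n_i-2R)\bar F_v+g_v(\varphi_i-R\ell\beta)-g_v\bigl(\varphi_{i-1}+(|u_{i-1}|+R\ell)\beta\bigr).$$
Keep $n_i\bar F_v=n_i|v|A_vf$ as the main term. Assign the first $g_v$ term to $J_i$, the second to $J_{i-1}$, and $-R\bar F_v$ to each of them.

The positions not yet counted are the nonblank positions of the strings $v_i^Ru_iv_{i+1}^R$. Their types are determined by $v_i^{2R}u_iv_{i+1}^{2R}$, and their phases are fixed translates of $\varphi_i$. Assign their terms to $J_i$.

The total assigned to $J_i$ depends only on $f$, $J_i$ and $\varphi_i$. Call it $(B_{J_i}f)(\varphi_i)$. Dividing by $N$ gives (2), and the remaining claims follow from Lemma 5. ∎

### 5.3 Proof of Theorem 4

We show by induction on sublayers that the activation at position $p$ is $H(\gamma_p,\theta_p;z)$ whenever $z\in W$, where:

- $W$ is an open neighborhood of $K$;
- each $H(\gamma,\cdot\,;\cdot)$ is analytic on $\mathbb T^r\times W$;
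- $H$ reads $\gamma$ only out to the sum of the window radii used so far.

This holds for the input layer and is preserved by position-wise maps.

In a window attention, the activation at offset $j$ is $H(\gamma^{(j)},\theta+j\beta;z)$, where $\gamma^{(j)}$ is $\gamma$ recentered at $j$. The type $\gamma$ tells us which offsets lie inside the input. So (1) is a quotient of finite sums of analytic functions, with a positive denominator.

In a global attention, write $H=H(\gamma,\theta;z)$ and $H'=H(\gamma',\theta';z)$. By Lemma 6, the vector (1) equals
$$\frac{\Lambda_z\bigl[e^{s(H,H')}v(H')\bigr]}{\Lambda_z\bigl[e^{s(H,H')}\bigr]}, \tag{3}$$
where $\Lambda_z$ acts on $(\gamma',\theta')$. Both numerator and denominator are analytic in $(\theta,z)$. For $z\in K$, the functional $\Lambda_z$ is a probability measure, so the denominator is positive. By compactness, we can shrink $W$ so that it is positive throughout $\mathbb T^r\times W$.

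Let $\Phi$ be the final $H$, evaluated at the type of CLS and phase 0. Since $K$ is compact, $W$ contains the parameter of every sufficiently long instance. Finally, $\Lambda_z$ and the type of CLS depend only on the junctions and their phase variables, and not on their order. ∎

### 5.4 Signs of the output

Expand each output coordinate of $\Phi$ as $\sum_j\varepsilon^jP_j(y,\varphi)$. Its *leading coefficient* is the first $P_j$ that is not identically zero on $\Delta^\circ\times\mathbb T^{rm}$, or the zero function if there is none.

Call a point of $\Delta^\circ\times\mathbb T^{rm}$ *generic* if no nonzero leading coefficient vanishes there. This manifold is connected and the $P_j$ are analytic, so the generic points form an open set of full measure.

**Lemma 7.** *Let $(y^*,\varphi^*)$ be generic.*

*(a) For $z$ near $(0,y^*,\varphi^*)$ with $\varepsilon>0$, the signs of $\Phi(z)$ are those of the leading coefficients at $(y^*,\varphi^*)$.*

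*(b) There are instances with parameter arbitrarily near $(0,y^*,\varphi^*)$ whose exponents are arbitrarily large and lie in any prescribed residue classes modulo any $M$.*

*Proof.* Near that point, each coordinate of $\Phi$ is either zero or $\varepsilon^j$ times a nonvanishing function. This gives (a).

For (b), choose reals $x_i>0$ with $\sum_{i:\,v_i=v}x_i|v|=y^*_v$, and fix a tolerance. Finitely many nonnegative multiples of $M|v_i|\beta$ come within that tolerance of every point of $\mathbb T^r$. Also,
$$\varphi_i=\varphi_{i-1}+(|u_{i-1}|+n_i|v_i|)\beta .$$
Given a large $\lambda$, we can therefore choose $n_1,n_2,\dots$ in turn, in the prescribed classes, so that $n_i=\lambda x_i+O(1)$ and $\varphi_i$ is within the tolerance of $\varphi_i^*$. As $\lambda\to\infty$, we have $\varepsilon\to0$ and $y\to y^*$. ∎

## 6 From Transformers to Logic

The normal form yields both of our upper bounds.

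**Theorem 8.** *Let $L$ be recognized by a smooth classifier.*

*(a) If $L$ is regular, it is definable in $\mathsf{FO}[+1]$.*

*(b) If $L$ has a neutral letter, it is definable in $\mathsf{FOC}[+,\times]$.*

### 6.1 Regular languages

We verify condition (c) of Theorem 2. For any strings $u,u'$ and nonempty $v$, membership of $uv^nu'$ is eventually periodic in $n$. Lemma 7, applied at a single generic point, gives the same decision for arbitrarily large $n$ in every residue class. Membership is therefore eventually constant, so the syntactic semigroup is aperiodic.

Now let nonempty strings $e,f$ represent idempotents, and consider the templates
$$u\,e^{n_1}s_1f^{n_2}s_2e^{n_3}s_3f^{n_4}u'\qquad\text{and}\qquad u\,e^{n_1}s_3f^{n_2}s_2e^{n_3}s_1f^{n_4}u'.$$
Both have the inner junctions $(e,s_1,f)$, $(f,s_2,e)$ and $(e,s_3,f)$, so they are similar. By Theorem 4 and Lemma 7, they have instances with positive exponents that receive the same decision. By idempotence, membership does not depend on which positive exponents are used. Since $u$ and $u'$ were arbitrary, the required identity holds. This proves Theorem 8(a).

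### 6.2 Languages with a neutral letter

Let $\Sigma=\Gamma\sqcup\{\mathtt c\}$. To a string $a_1\cdots a_m\in\Gamma^*$ with count vector $k=(k_a)_{a\in\Gamma}$, associate the template
$$\text{CLS}\ \mathtt c^{n_1}a_1\mathtt c^{n_2}\cdots a_m\mathtt c^{n_{m+1}}\ \text{SEP}. \tag{4}$$
Write $\varphi_{a,t}$ for the phase of the $t$th occurrence of $a$, and $\psi$ for the phase of the last junction. Equation (2) becomes
$$\Lambda_z=A_{\mathtt c}+\varepsilon\Bigl(C(\psi)+\sum_{a\in\Gamma}\sum_{t\le k_a}C_a(\varphi_{a,t})\Bigr). \tag{5}$$
Here $C_a=B_{(\mathtt c,a,\mathtt c)}-A_{\mathtt c}$, and $C$ collects the terms from the two ends. None of these operators depends on $k$.

We must control all the templates (4) at once. Call a finite sum of expressions
$$\sum_{t_1\le k_{b_1}}\cdots\sum_{t_s\le k_{b_s}}G(\psi,\varphi_{b_1,t_1},\dots,\varphi_{b_s,t_s})\qquad(s\ge0,\ b_i\in\Gamma)$$
a *statistic* if each $G$ is analytic and independent of $k$. We allow $G$ to have further torus variables. Statistics are closed under sums and products.

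**Lemma 9.** *For each output coordinate and each $j$, a single statistic gives $P_j$ for all the templates (4).*

*Proof.* Follow the induction in §5.3. We claim that every coefficient of $H$ as a power series in $\varepsilon$ is a statistic, and that the constant coefficient depends only on $(\gamma,\theta)$. This holds for the input layer and is preserved by translating $\theta$.

When an analytic map is applied to such series, each new coefficient is a polynomial in finitely many of the old nonconstant coefficients. The coefficients of that polynomial are derivatives of the map at the constant terms, so they are analytic and independent of $k$. This handles position-wise maps, window attention, and the integrands and the division in (3).

Finally, if $f=\sum_j\varepsilon^jf_j$, then by (5) the $j$th coefficient of $\Lambda_zf$ is
$$A_{\mathtt c}f_j+C(\psi)f_{j-1}+\sum_a\sum_{t\le k_a}C_a(\varphi_{a,t})f_{j-1},$$
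with $f_{-1}=0$. By Lemma 6 this is again a statistic, and for $j=0$ it depends only on $(\gamma,\theta)$. ∎

*Proof of Theorem 8(b).* Let $\mathtt c$ be neutral. We extract polynomials in $k$ from $\Phi$, show that their signs decide membership, and then discard all but finitely many.

**Step 1: Polynomials.** List the scalar coordinates of $\psi$ and of all the $\varphi_{a,t}$, for $t\ge1$, as $X_1,X_2,\dots$. For each $k$, expand an output coordinate of $\Phi$ at the origin in $\varepsilon$ and the finitely many $X_i$ that are present.

Given a monomial $\mu$, let $t_a$ be the largest $t$ such that $\mu$ involves $\varphi_{a,t}$, or 0 if there is none. Suppose $k_a\ge t_a$ for all $a$. To find the coefficient of $\mu$, we may set $\varphi_{a,t}=0$ for $t>t_a$. In the statistic of Lemma 9, each sum over $t\le k_a$ then becomes a sum over $t\le t_a$ plus $k_a-t_a$ equal terms. So the coefficient is a polynomial in $k$.

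Multiply this polynomial by $\prod_a\binom{k_a}{t_a}$, and call the result $Q_\mu$. For *every* $k\in\mathbb N^\Gamma$, the value $Q_\mu(k)$ has the sign of the coefficient of $\mu$. Indeed, if some $k_a<t_a$, both are zero.

**Step 2: Signs.** Order monomials first by the exponent of $\varepsilon$, and then by the exponent of the highest-numbered $X_i$ at which they differ. This is a well-order.

Given finitely many nonzero convergent power series in $X_1,\dots,X_s$, there are points arbitrarily near the origin at which each has the sign of its first nonzero coefficient. To see this, write each series as $X_s^e\,(g(X_1,\dots,X_{s-1})+O(X_s))$ with $g\ne0$. Choose $X_1,\dots,X_{s-1}$ by induction, and then take $X_s>0$ small enough.

Fix $k$, and apply this fact to the nonzero leading coefficients of the output. Their Taylor series are nonzero because the torus is connected. We obtain a generic point. By Lemma 7, there is an instance of (4) on which each output coordinate has the sign of its first nonzero $Q_\mu(k)$, or is zero if there is none. Since $\mathtt c$ is neutral, these signs decide whether $a_1\cdots a_m\in L$.

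**Step 3: Finiteness.** For each output coordinate, keep $Q_\mu$ only if it lies outside the ideal generated by the earlier polynomials. If infinitely many were kept, the well-order would give an infinite strictly increasing chain of ideals in $\mathbb R[k]$, contradicting Hilbert's basis theorem.

For any $k$, the first $Q_\mu$ that is nonzero at $k$ is kept, because all the earlier ones vanish there. So the signs of finitely many polynomials decide membership, and Proposition 3 applies. ∎

### 6.3 Particular languages

**Corollary 10.** *No smooth classifier recognizes PARITY, ORDER, or a Dyck language. Moreover, if $n_1,n_2,n_3$ are independent and uniform in $\{1,\dots,\lambda\}$, the probabilities of accepting*
$$\mathtt c^{n_1}\mathtt a\mathtt c^{n_2}\mathtt b\mathtt c^{n_3}\qquad\text{and}\qquad\mathtt c^{n_1}\mathtt b\mathtt c^{n_2}\mathtt a\mathtt c^{n_3}$$
*tend to the same limit as $\lambda\to\infty$.*

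Thus accuracy at telling the two orders apart tends to $\tfrac12$.

*Proof.* For PARITY, apply Lemma 7 to $\mathtt 1^{n_1}$ with $M=2$.

The two displayed templates are similar, and in both, the distribution of $\varphi$ tends to the uniform one. By Lemma 7(a), the generic points split into an open accepting set and an open rejecting set. On compact subsets of these, all sufficiently long instances with $n_i\ge2R$ receive the corresponding decision. Both probabilities therefore tend to the measure of the accepting set. This excludes ORDER.

For a Dyck language, apply Lemma 7 to the same templates, with $\mathtt a,\mathtt b$ a pair of brackets and $\mathtt c$ replaced by $\mathtt{ab}$. ∎

Without windows, even a simple sentence of $\mathsf{FO}[+1]$ is out of reach.

**Proposition 11.** *No smooth classifier without window attention recognizes the binary strings containing $\mathtt{11}$.*

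*Proof.* Use the templates (4) with $\mathtt c=\mathtt 0$ and $\Gamma=\{\mathtt 1\}$. Lemma 9 did not require neutrality. For each output coordinate, take the least $j$, if any, such that $P_j$ is nonzero for some $k$ and some phases.

Add to those phases $s$ copies of $0$ and $s'$ copies of $\beta$. The value of $P_j$ is a polynomial in $(s,s')$ that is nonzero at $(0,0)$. Hence it is nonzero for some $s'\ge1$ and all large $s$. Statistics are symmetric in the $\varphi_{\mathtt 1,t}$. So for all large $k$, the function $P_j$ is not identically zero on the connected manifold
$$Z=\{\varphi_{\mathtt 1,2}=\varphi_{\mathtt 1,1}+\beta\}.$$

For large $k$, therefore, $Z$ contains a generic point. By Lemma 7(b), it is approached by instances without $\mathtt{11}$. The same construction approaches it with $n_2=0$, by instances containing $\mathtt{11}$. Theorem 4 applies to these as well, because $R=0$. By Lemma 7(a), both kinds receive the same decision. ∎

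## 7 From Logic to Transformers

The converse of Theorem 8 needs only familiar components. Call a smooth classifier *gated* if it uses SEP, dot-product attention, residual connections, and SwiGLU or GeGLU FFNs with biases (Shazeer, 2020), without normalization. Its window heads may have a learned bias for each offset.

**Theorem 12.** *(a) Every language definable in $\mathsf{FO}[+1]$ is recognized by a gated classifier with one window head and one output.*

*(b) Every language definable in $\mathsf{FOC}[+,\times]$ is recognized by a gated classifier with no windows and no positional encoding.*

*Proof.* Both SiLU and GELU satisfy $g(x)-g(-x)=x$. So a gated FFN can multiply two affine functions exactly, and a stack of them can evaluate any polynomial.

For (b), uniform attention over the symbol indicators gives $1/N$ and each $k_a/N$. For any polynomial $Q$, the quantity $Q(k)/N^{\deg Q}$ is a polynomial in these. Now use Proposition 3.

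For (a), take $\ell,t$ from Theorem 2(b). Use a head of radius $\ell$ whose score at offset $j$ is $j\ln2$ and whose values are the symbol indicators. If its window contains the string $u$ of length $b$, then coordinate $a$ of its result is
$$\frac1{2^b-1}\sum_{0\le j<b}2^j\,\mathbb I[u_j=a].$$
A truncated window begins with CLS or ends with SEP, and that coordinate determines $b$. The result therefore determines $u$. By polynomial interpolation we obtain the indicator of each $u$. Uniform attention then gives $x_u/N$, where $x_u$ is the number of windows with content $u$.

The capped counts $\min(x_u,t)$ determine membership. Indeed, a window containing both CLS and SEP shows the whole string. Otherwise, each window's content determines its center, and we recover the data in Theorem 2(b).

For each vector $s$ with entries $s_u\in\{0,\dots,t\}$, let $\sigma(s)=1$ if $s$ is the capped count vector of a string in the language, and $-1$ otherwise. Put
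$$Z=\sum_s\prod_u\binom{x_u}{s_u},\qquad Q=\sum_s\sigma(s)\,Z^{\|s\|_1}\prod_u\binom{x_u}{s_u}.$$
Let $s^*$ be the actual capped count vector. Only terms with $s\le s^*$ are nonzero. The term for $s^*$ has magnitude at least $Z^{\|s^*\|_1}$, and the others have total magnitude at most $Z^{\|s^*\|_1-1}(Z-1)$. So $Q$ has sign $\sigma(s^*)$, and we output $Q/N^{\deg Q}$. ∎

Theorems 8 and 12 give the two exact characterizations. In particular, for languages with a neutral letter, the standard positional encodings add nothing to a smooth encoder. For other languages they do add power.

**Proposition 13.** *Binary palindromes are recognized by a gated classifier without windows that receives $(\cos p,\sin p)$ in two coordinates. They are not recognized without windows if all frequencies are instead taken from $2\pi\mathbb Q$.*

*Proof.* Let $S=\sum_{p:\,w_p=\mathtt 1}e^{\mathrm ip}$ and $S'=\sum_{p=1}^ne^{\mathrm ip}$. Compute $-(\operatorname{Im}S\overline{S'})^2/N^4$, and accept iff it is nonnegative.

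For $n\ge1$, the sum $S'$ is a nonzero real multiple of $e^{\mathrm i(n+1)/2}$. So we accept iff $S=e^{\mathrm i(n+1)}\bar S$. The right side is the value of $S$ on the reversed string. Since $e^{\mathrm i}$ is transcendental, equality holds exactly for palindromes.

On the other hand, encodings with period $M$ cannot distinguish $\mathtt 0^M\mathtt 1\mathtt 0^M$ from $\mathtt 1\mathtt 0^{2M}$. ∎

## 8 ReLU Transformers

A *standard ReLU classifier* is the model of Chiang et al. (2023) with the standard frequencies restored. It adds word embeddings to the sinusoids and applies layers of global softmax dot-product attention and ReLU FFNs, with residual connections. It then thresholds one logit at CLS. It has no SEP, windows or normalization.

**Theorem 14.** *ORDER and all commutative regular languages, including PARITY, are recognized by standard ReLU classifiers whose logits have magnitude at least $N^{-O(1)}$.*

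If ReLU is replaced by GELU, the model becomes smooth, and Corollary 10 rules out PARITY and ORDER at every size.

We first show that a ReLU encoder can do arithmetic to any polynomial accuracy by working with very small signals. An *activation* is a function $u(w,p)$ that the network can place in a coordinate. Call $f(w,p)$ *attainable* if, for every $K$, there are an activation $u$ and an integer $C\ge0$ with
$$N^Cu=f+O(N^{-K}),$$
uniformly in $w$ and $p$ as $N\to\infty$. From now on, $\beta=(1,10^{-1/2})$. Both entries are standard frequencies whenever $16\mid d$.

**Lemma 15.** *Real constants, $N$, $1/N$, the symbol indicators, and the sinusoids with frequencies $\beta_1,\beta_2$ are attainable. Attainable functions are closed under sums, products, ReLU, and summation over positions. Furthermore:*

*(a) If, for every $K$, $f$ is within $O(N^{-K})$ of an attainable function, then $f$ is attainable.*

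*(b) If $f$ is attainable and $|f|\ge N^{-C}$ for all large $N$, then $\mathbb I[f>0]$ is attainable.*

*(c) If $f$ is attainable and depends only on $(N,p)$, then $\mathbb I[f<\zeta]$ is attainable for almost every $\zeta\in[1,2]$.*

*(d) If $\mathbb I[w\in L]$ is attainable, a standard ReLU classifier recognizes $L$ with logits of magnitude at least $N^{-O(1)}$.*

*Proof.* See Appendix A. ∎

Arithmetic alone does not provide rounding. For that, we locate an exact arithmetic progression among the phases. Let $\eta(p)\in(-\pi,\pi]^2$ be $p\beta$ reduced modulo $2\pi$. A *ruler* of size $M\ge0$ is a set of positions $\{q,2q,\dots,Mq\}$, with $q\ge1$, such that $\eta(jq)=j\eta(q)$ for $1\le j\le M$.

**Lemma 16.** *There are an integer $\nu$ and finitely many sets of positions, depending on $N$ and having attainable indicators, with the following property. For all large $N$, each set is a ruler, and at least one has a size $M$ with $M^{2\nu}\ge N$.*

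*Proof.* See Appendix B. ∎

*Proof of Theorem 14.* Consider one of these rulers. Its size $M$ is attainable. Appendix B also shows that the function $\lambda_p$, equal to $|\eta_1(p)|$ on the ruler and 0 elsewhere, is attainable. So is
$$S=\sum_p\lambda_p=|\eta_1(q)|\,M(M+1)/2.$$
If $M\ge1$, then $S\ge N^{-O(1)}$ by Theorem 1.

Let $x,b$ be attainable nonnegative integers that do not depend on $p$. At the ruler position $p=jq$,
$$(2x+1)S-bM(M+1)\lambda_p=(2x+1-2jb)\,S.$$
This has magnitude at least $S$, and it is positive iff $jb\le x$. Replace it by $-1$ off the ruler, apply Lemma 15(b), and sum over positions. It follows that the update
$$x\ \longmapsto\ x-b\cdot\#\{1\le j\le M:\ jb\le x\} \tag{6}$$
preserves attainability.

Fix a modulus $m$ and a letter $a$. Starting from $x=k_a$, apply (6) with $b=mM^t$ for $t=2\nu-1,\dots,0$. For every ruler, $x$ remains nonnegative and congruent to $k_a$ modulo $m$. If $M^{2\nu}\ge N$, this procedure is long division: $x<mM^{t+1}$ before step $t$, and $x<mM^t$ after it.

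The minimum of the results over all the rulers is therefore $k_a\bmod m$. It is attainable because minima can be written with ReLU. A commutative regular language is a Boolean combination of thresholds and congruences on the $k_a$. So its indicator is attainable by Lemma 15(b), and Lemma 15(d) applies.

For ORDER, put $S_a=\sum_{p:\,w_p=a}e^{\mathrm ip}$ and
$$f(w,p)=\mathbb I[k_{\mathtt a}=k_{\mathtt b}=1]\cdot|e^{\mathrm ip}S_{\mathtt a}-S_{\mathtt b}|^2.$$
This is attainable, and by Theorem 1 it is either zero or at least $N^{-O(1)}$. Hence $\mathbb I[f=0]$ is attainable. A string belongs to ORDER iff $k_{\mathtt a}=k_{\mathtt b}=1$ and $f$ vanishes at some position. Apply Lemma 15(b) and (d). ∎

## 9 Related Work

### 9.1 Upper bounds

Softmax transformers with polynomial precision lie in uniform $\mathsf{TC}^0$ (Chiang, 2025, extending Merrill and Sabharwal, 2023). That class contains all the languages of Corollary 10. Hahn (2020) excludes PARITY when a fixed margin is required. Without a margin, Kozachinskiy et al. (2026) and Hsu (2026) prove limitations for one layer.

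Exact logical characterizations are known for hard attention (Yang et al., 2024) and for rounded arithmetic (Li and Cotterell, 2025; Yang et al., 2025). Jerad et al. (2026) treat periodic rotary encodings at fixed precision. Some assumption on the encodings is unavoidable: if they may be chosen freely, real-valued transformers recognize every unary language (Dooley et al., 2026).

Closest to Theorem 8(a) is the work of Li et al. (2026). They show that algebraic rotary frequencies add no regular languages to *fixed-precision* causal transformers. They combine pumping with the density of phases in every residue class, as Lemma 7(b) does. In their setting, rounding makes nearby phases indistinguishable. In exact arithmetic it does not, and Theorem 4 takes the place of that step. Lee (2026) uses Diophantine properties of the standard frequencies to obtain approximation rates for smooth rotary decoders.

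Theorem 8(b) is an analogue of the Crane Beach property in logic (Barrington et al., 2005), which says that numerical predicates do not help in the presence of a neutral letter.

### 9.2 Lower bounds

Sälzer et al. (2025) show that uniform attention recognizes all semialgebraic counting properties, and that these are exactly the languages of average-hard attention without positional encodings. Theorem 12(b) is an easy variant of their construction. Our contribution there is the converse for softmax encoders with standard encodings.

The PARITY construction of Chiang and Cholak (2022) uses the encodings $p/n$ and $(-1)^p$. Kozachinskiy and Steifer (2025) and Kozachinskiy et al. (2026) remove the dependence on $n$, but retain $(-1)^p$ and other specially chosen functions. Theorem 14 needs none of these. Extracting products from softmax at small logits, as Lemma 15 does, is a known device (e.g., Giannou et al., 2023).

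## 10 Discussion

### 10.1 Transformer variants

A rescaled GELU approximates ReLU uniformly, so the two are often treated as interchangeable. Likewise, periodic encodings approximate the standard ones on inputs of bounded length. Theorem 14 and Proposition 13 show that neither substitution preserves the languages recognized.

Our upper bounds allow normalization with a positive stabilizer, while our constructions use no normalization. The upper bounds do not cover causal masks or length-dependent scaling of logits. They also do not estimate the length at which a given classifier first fails.

### 10.2 Next steps

We have characterized the regular and the neutral-letter languages of smooth encoders, but not all of their languages. Proposition 13 shows that a complete logic would have to express some global symmetries. Two narrower questions are which regular languages can be recognized without windows, and whether Theorem 14 holds with rational weights. Our proof of it uses specially constructed real slopes.

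The most consequential extension would be to causal masks. There, the averaging functional varies with the query position, and the sums in Lemma 6 no longer telescope.

## A Proof of Lemma 15

**Exact operations.** Give each symbol, including CLS, its own coordinate outside the four that hold the sinusoids for $\beta$. Embed the symbol as 4 times the corresponding unit vector. After the positional encoding is added, that coordinate has a value $x\in[-1,1]\cup[3,5]$. The symbol's indicator is $\operatorname{ReLU}(x-1)-\operatorname{ReLU}(x-2)$.

An FFN can cancel its residual connection, since $x=\operatorname{ReLU}(x)-\operatorname{ReLU}(-x)$. So the first layer can leave just the indicators and the four sinusoids, with zeros elsewhere. Later layers write into unused coordinates, and we finally take $d$ to be a large enough multiple of 16.

Every activation is bounded independently of the input. Activations are closed under affine combinations, ReLU, and averaging over positions. If $|u|\le B$ and $\chi$ is a symbol indicator, then
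$$\chi u=\operatorname{ReLU}(u-B(1-\chi))-\operatorname{ReLU}(-u-B(1-\chi))$$
is an activation. Repeatedly masking to CLS and averaging produces $\varepsilon,\varepsilon^2,\dots$, and hence every polynomial $g(\varepsilon)$.

A head with query $u$, key $g(\varepsilon)\,\mathbb I[p=0]$ and value $\mathbb I[p=0]$ computes $\sigma(g(\varepsilon)u)$, where
$$\sigma(x)=\frac{e^x}{e^x+N-1}.$$
The usual constant scaling of logits is absorbed in the query. We have
$$\sigma(0)=\varepsilon,\qquad\sigma'(0)=\varepsilon(1-\varepsilon),\qquad\sigma''(0)=\varepsilon(1-\varepsilon)(1-2\varepsilon).$$
Each derivative of $\sigma$ is a polynomial in $\sigma$, so it is bounded independently of $N$.

**Linear operations.** For $C\ge2$, take $g=\varepsilon^{C-1}(1+\varepsilon+\dots+\varepsilon^{C-2})$. Taylor's theorem gives
$$\sigma(gu)-\varepsilon=\varepsilon^C\bigl(u+O(\varepsilon^{C-2})\bigr).$$
Thus the exponent in the definition of attainability can be replaced by any sufficiently large integer. Using a common exponent gives closure under linear combinations. Changing the exponent by one gives multiplication by $N$ or $1/N$.

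ReLU and averaging commute with multiplication by $N^C$ and do not increase errors. So they preserve attainability, as does summation over positions. Part (a) follows directly from the definition.

**Products.** For an activation $u$,
$$\sigma(\varepsilon^Cu)+\sigma(-\varepsilon^Cu)-2\varepsilon=\varepsilon^{2C+1}\bigl((1-\varepsilon)(1-2\varepsilon)u^2+O(\varepsilon^{2C-1})\bigr).$$
So $(1-\varepsilon)(1-2\varepsilon)u^2$ is attainable. Multiplying by Taylor polynomials of $1/((1-\varepsilon)(1-2\varepsilon))$ and using (a), we find that $u^2$ is attainable.

An attainable $f$ is polynomially bounded. Its square is therefore approximated to every polynomial accuracy by functions $N^{2C}u^2$, and so is attainable. Products follow by polarization.

**Thresholds.** For (b), use $\operatorname{ReLU}(N^Cf)-\operatorname{ReLU}(N^Cf-1)$.

For (c), at length $N$ the set of $\zeta$ within $N^{-3}$ of some value $f(N,p)$ has measure at most $2N^{-2}$. By the Borel–Cantelli lemma, almost every $\zeta$ lies in only finitely many of these sets. Apply (b) to $\zeta-f$.

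**Recognition.** For (d), there are $u$ and $C$ such that $N^Cu$ is within $\tfrac14$ of $\mathbb I[w\in L]-\tfrac12$ on all but finitely many strings.

Let $x(w)$ be the vector of activations consisting of $\varepsilon$ and the real and imaginary parts of $\varepsilon\sum_{p:\,w_p=a}e^{\mathrm ip}$ for each $a$. It determines $w$, because $e^{\mathrm i}$ is transcendental. Its first coordinate then ensures that each $x(w')$ is isolated from all the other values.

For each exceptional string $w'$, add to $u$ a suitable multiple of $\operatorname{ReLU}(\rho-\|x(w)-x(w')\|_1)$, with $\rho>0$ small. This corrects the logit on $w'$ and changes no other. ∎

## B Proof of Lemma 16

We select the positions whose phases lie near the origin and very near a fixed line. Theorem 1 forces these positions to form a ruler. We then choose finitely many lines so that one of the rulers is always long. Throughout, $N$ is sufficiently large.

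### B.1 Separation and density

Write $\eta(p)=p\beta-2\pi l$ and $\eta(q)=q\beta-2\pi l'$, with $1\le p,q<N$ and $l,l'\in\mathbb Z^2$. Then
$$\frac{\det(\eta(q),\eta(p))}{2\pi}=\beta_1(pl_2'-ql_2)+\beta_2(ql_1-pl_1')+2\pi(l_1'l_2-l_2'l_1).$$
The three integers in parentheses are $O(N^2)$, and they all vanish iff $(p,l)$ and $(q,l')$ are parallel. By Theorem 1, there is an integer $D\ge1$ such that
$$|\det(\eta(q),\eta(p))|<N^{-D}\quad\Longrightarrow\quad(p,l)\text{ and }(q,l')\text{ are parallel}. \tag{7}$$

The Erdős–Turán–Koksma inequality (Drmota and Tichy, 1997, Theorem 1.21) bounds the discrepancy of $\beta,2\beta,\dots,Q\beta$ with respect to boxes in $\mathbb T^2$. For every integer $H\ge1$, that discrepancy is
$$O\Bigl(\frac1H+\sum_{0<|\kappa|\le H}\Bigl|\frac1Q\sum_{q=1}^Qe^{\mathrm iq\kappa\cdot\beta}\Bigr|\Bigr)=O\Bigl(\frac1H+\frac{H^{\tau+2}}Q\Bigr),$$
where we summed the geometric series and used Theorem 1. For a suitable $H$, this is $O(Q^{-1/(\tau+3)})$. Every box with measure greater than the discrepancy contains a point of the sequence.

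We may therefore fix an integer $\nu\ge8$, with $\delta=1/\nu$, such that for all large $T$,
$$\text{every point of }\mathbb T^2\text{ is within }T^{-8\delta}\text{ of some }q\beta\text{ with }1\le q\le T^{1/2}. \tag{8}$$

### B.2 Every line gives a ruler

Put $\rho(p)=2-\cos p\beta_1-\cos p\beta_2$, so that
$$\tfrac2{\pi^2}|\eta(p)|^2\le\rho(p)\le|\eta(p)|^2.$$
By Lemma 15(c), the indicator $\chi(p)=\mathbb I[p\ge1\text{ and }N\rho(p)^\nu<\zeta]$ is attainable for some $\zeta\in[1,2]$.

Where $\chi=1$, we have $|\eta(p)|=O(N^{-\delta/2})$. There, Taylor polynomials of arcsine recover $\eta_i(p)$ from $\sin p\beta_i$ to every polynomial accuracy. So $\chi\eta_1$ and $\chi\eta_2$ are attainable by Lemma 15(a).

For a real slope $s$, define
$$\mathcal R_s=\bigl\{p<N:\ \chi(p)=1\text{ and }N^{D+1}|\eta_2(p)-s\eta_1(p)|<\zeta_s\bigr\}.$$
By Lemma 15(c), we can choose $\zeta_s\in[1,2]$ so that the indicator of $\mathcal R_s$ is attainable. Its product with $|\chi\eta_1|$ is the attainable function $\lambda_p$ used in §8.

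We claim that $\mathcal R_s$ is a ruler. Suppose it is nonempty. For $p,q\in\mathcal R_s$,
$$|\det(\eta(q),\eta(p))|\le4\pi N^{-D-1}<N^{-D}.$$
By (7), the integer vectors associated with all its members are positive multiples of one primitive vector $(q,l')$.

Let $Mq$ be the largest member. Then $\eta(Mq)=M(q\beta-2\pi l')$, and so $\eta(jq)=\frac jM\eta(Mq)$ for $1\le j\le M$. Both conditions defining $\mathcal R_s$ are preserved when $\eta$ is scaled toward zero. Hence $\mathcal R_s=\{q,2q,\dots,Mq\}$, and it is a ruler.

### B.3 Some line gives a long ruler

Let $T$ be large, let $s_0\in[0,1]$, and put $x=T^{-4\delta}$. Apply (8) to the point $(x,s_0x)$. We obtain $q\le T^{1/2}$ such that $|\eta(q)|\le2x$ and the slope $s'=\eta_2(q)/\eta_1(q)$ satisfies $|s'-s_0|\le4x$. Call such an $s'$ *good for $T$*.

Suppose that $|s-s'|\le T^{-2D-2}$ and $T\le N<T^2$. For $1\le j\le T^{2\delta}$, we have $jq\le T^{3/4}<N$ and $|j\eta(q)|<T^{-\delta}$. Hence $\eta(jq)=j\eta(q)$, and
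$$N\rho(jq)^\nu<NT^{-2}<1,\qquad N^{D+1}|\eta_2(jq)-s\eta_1(jq)|\le N^{D+1}T^{-2D-2}<1.$$
So $jq\in\mathcal R_s$, whatever the choices of $\zeta,\zeta_s\in[1,2]$. The size of $\mathcal R_s$ is therefore $M\ge\lfloor T^{2\delta}\rfloor\ge T^\delta$, which gives $M^{2\nu}\ge T^2>N$.

It remains to cover all lengths with finitely many slopes. Put $T_i=2^{2^i}$, and fix an integer $h$ with $4\delta\,2^h>2D+2$. We treat each residue class of $i$ modulo $h$ separately.

Start at a large $i$ in the class, with a slope $s_i'$ near $\tfrac12$ that is good for $T_i$. Given $s_i'$, choose $s_{i+h}'$ good for $T_{i+h}$ with
$$|s_{i+h}'-s_i'|\le4T_{i+h}^{-4\delta}=o\bigl(T_i^{-2D-2}\bigr).$$
The closed intervals with centers $s_i'$ and radii $T_i^{-2D-2}$ are then nested inside $[0,1]$. A common point $s$ gives a long ruler whenever $T_i\le N<T_i^2$ for a large $i$ in this class.

Since $T_i^2=T_{i+1}$, the $h$ slopes obtained in this way cover all sufficiently large $N$. ∎
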